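# Traversing Deterministic Pareto Fronts: Optimal Hardness Without Memory and Near-Optimal Algorithms With It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-objective reinforcement learning (MORL) with deterministic policies. Qiu et al. (2024) showed that Tchebycheff scalarization, unlike linear scalarization, reaches every deterministic Pareto optimal policy, and asked for efficient algorithms for this class. We first answer their question negatively. With $m$ objectives, linear scalarization approximates the Tchebycheff optimum within a factor $m$, and we prove that every smaller factor is NP-hard for deterministic Markov policies. It is even NP-hard to tell whether these policies nearly fill the stochastic Pareto front or achieve almost nothing beyond its corners. We then show that a few bits of memory remove the obstacle. For horizon $H$, model size $N$ and $k=\Theta(\varepsilon^{-2}\log m)$, we approximate the values of all deterministic history-dependent policies within $\varepsilon H$ by deterministic policies with $2k+1$ memory states. The running time is $\min\{(Nk)^{O(k)},k^{O(m)}N^{O(1)}\}$, and an unknown environment has to be explored only once, for polynomially many episodes. Finally, we show that the memory size is optimal up to a logarithmic factor, and that both exponents are essentially optimal under the Exponential Time Hypothesis.

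## 1 Introduction

MORL seeks the policies that trade several rewards off optimally (Roijers et al., 2013). In medical treatment and controller design, one often wants these policies to be deterministic (Delgrange et al., 2020). This requirement changes the geometry of the problem. The values of stochastic policies form a polytope, whereas the values of deterministic policies form a nonconvex set. Pareto optimal points in the dents of that set maximize no weighted sum of the objectives.

Qiu et al. (2024) proposed Tchebycheff scalarization as the optimization target for MORL, in part because it reaches these points. Their algorithms output mixtures of policies, however, and so apply only to the stochastic class. They left the deterministic class open, and we take up their question:

> *When can the Pareto front of deterministic policies be traversed efficiently?*

The answer depends on whether the policy may remember a little of its past.

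**Contribution.** Our results are the following.

- For deterministic Markov policies, the class considered by Qiu et al., we prove an all-or-nothing hardness theorem that is independent of the scalarization (Theorem 3.1). It implies that the best polynomial-time approximation ratio for Tchebycheff scalarization is exactly $m$, which linear scalarization already attains (Theorem 3.2).
- We show that the value set of deterministic history-dependent policies is close to a union of few explicit polytopes (Theorem 4.1). This gives an approximation scheme for the whole front whose policies use $\log_2(\varepsilon^{-2}\log m)+O(1)$ bits of memory, whatever the horizon and the number of states (Theorem 4.2). To our knowledge, it is the first scheme that is quasi-polynomial for arbitrary $m$, and the first whose polynomial degree in the model size does not grow with $m$.
- We combine this scheme with preference-free exploration to learn deterministic policies for all preferences from one dataset (Theorem 5.1).
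- We prove nearly matching lower bounds on time and memory (Theorem 6.1 and Proposition 6.2).

**Related Work.** Exact optimization over deterministic stationary policies is NP-hard (Feinberg, 2000; Chatterjee et al., 2006; Delgrange et al., 2020). Those reductions use either tiny differences in value or cycles in which a stationary policy must repeat itself. They do not exclude an approximation scheme for episodic problems, and Khonji (2023) gives one for MDPs with local transitions.

For history-dependent policies, set-valued dynamic programming goes back to White (1982). The closest algorithms are those of McMahan (2024, 2025), which approximate deterministic constrained MDPs with a constant number of constraints. Their policies carry a vector of value demands or budgets, and the degree of their running time grows linearly with $m$. The statistical cost of serving many preferences or rewards is studied by Wu et al. (2021), Wang (2026), and Chen and Zhang (2026).

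Our proofs borrow several ideas. The factor-$m$ guarantee is classical for min-max problems (Aissi et al., 2009). Encoding independent sets by conflicting routes is familiar from disjoint-path problems (Guruswami et al., 2003). Guessing the large parts of a solution and rounding the rest is standard (Grandoni et al., 2014), as is sparsifying mixtures by sampling (Althöfer, 1994; Lipton and Young, 1994). That the environment's randomness can replace the policy's is known for atomless MDPs (Feinberg and Piunovskiy, 2019). Our lower bounds group clauses as in birthday repetition (Aaronson et al., 2014), use Hadamard matrices as in discrepancy hardness (Charikar et al., 2011), and parallel the support bounds of Klein and Young (2015).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $\mathbf e_j$ for unit vectors and $\mathbf 1$ for the all-one vector. Vector inequalities are entrywise, and $\tilde O$ hides logarithmic factors. The independence number of a graph $G$ is $\alpha(G)$.

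## 2 Problem Formulation

**Multi-Objective Markov Decision Process.** An episodic MOMDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, initial state $s_1$, transitions $\mathbb P_h(s'|s,a)$ and mean rewards $\mathbf r_h(s,a)\in[0,1]^m$, where $m\ge2$. A known model is given by rational tables for every $h$, of total bit length $N$. We allow transition probabilities to sum to less than one, in which case the missing mass ends the episode.

**Policy Classes.** The class $\Pi_{\rm D}$ consists of all maps from histories $(s_1,a_1,\dots,s_h)$ to actions. Such a policy has *$Z$ memory states* if it has the form
$$a_h=\pi_h(s_h,z_h),\qquad z_{h+1}=\phi_h(z_h,s_h,s_{h+1})\in[Z],\qquad z_1=1 .$$
The case $Z=1$ is the class $\Pi_{\rm M}$ of deterministic Markov policies.

**Value Function.** Let $\mathbf V^\pi=\mathbb E_\pi\sum_h\mathbf r_h(s_h,a_h)$, and let $\mathbf v^\pi=\mathbf V^\pi/H\in[0,1]^m$ be the normalized value. The optimum $V_i^*=\max_\pi V_i^\pi$ is the same for all policy classes. For a preference $\boldsymbol\lambda\in\Delta_m$ and a fixed rational $\iota\in(0,1]$, Tchebycheff scalarization is
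$$\mathrm{TCH}_{\boldsymbol\lambda}(\pi)=\max_{i\in[m]}\lambda_i\,(V_i^*+\iota-V_i^\pi).$$
Its smooth version replaces $\max_i x_i$ by $\mu\log\sum_i e^{x_i/\mu}$.

**Learning Goal.** A list of policies is an *$\varepsilon$-cover* of a class $\Pi$ if every $\pi\in\Pi$ has a listed $\pi'$ with $\|\mathbf v^\pi-\mathbf v^{\pi'}\|_\infty\le\varepsilon$. A cover approximates every Pareto optimal value of $\Pi$, and scanning it approximately solves every Lipschitz scalarization. For $\varepsilon\in(0,1)$ we put
$$k=\lceil144\,\varepsilon^{-2}\ln(2m)\rceil,\qquad \tau=1/k,\qquad \varepsilon_0=\sqrt{\ln(2m)/k},$$
so that $\tau\le\varepsilon_0\le\varepsilon/12$.

## 3 MORL with Deterministic Markov Policies

**Theoretical Result.** The first theorem starts from any prescribed corners $\mathbf u_1,\dots,\mathbf u_d$ and hides an NP-hard question in the region between them.

**Theorem 3.1 (All or Nothing).** *Let $G$ be a graph with $n$ vertices and at least one edge, where $n$ exceeds an absolute constant. Let $\mathbf u_1,\dots,\mathbf u_d\in[0,1]^m$ be rational, with $d\le n$, and put $\delta_n=3n^{-1/4}$. In polynomial time one can build an MOMDP in which each $\mathbf u_j$ is within $2/n$ of $\mathbf v^\pi$ for some $\pi\in\Pi_{\rm M}$, and which has the following properties.*

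*(a) If $\alpha(G)\ge n^{3/4}$, every point of $\mathrm{conv}\{\mathbf u_1,\dots,\mathbf u_d\}$ is within $\delta_n$ of $\mathbf v^\pi$ for some $\pi\in\Pi_{\rm M}$.*

*(b) If $\alpha(G)\le n^{1/4}$, every $\pi\in\Pi_{\rm M}$ satisfies $\mathbf v^\pi\le\mathbf u_j+\delta_n\mathbf 1$ for some $j$.*

Distances are in $\ell_\infty$. Distinguishing the two cases is NP-hard (Lemma E.3), and this determines the approximability of Tchebycheff scalarization.

**Theorem 3.2 (Optimality of Linear Scalarization).**

*(a) For every $\boldsymbol\lambda$, a policy $\hat\pi\in\Pi_{\rm M}$ maximizing $\boldsymbol\lambda^\top\mathbf V^\pi$ satisfies $\mathrm{TCH}_{\boldsymbol\lambda}(\hat\pi)\le m\min_{\pi\in\Pi_{\rm M}}\mathrm{TCH}_{\boldsymbol\lambda}(\pi)$.*

*(b) Fix $m\ge2$ and $\xi\in(0,1)$, and let $\boldsymbol\lambda=\mathbf 1/m$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $\hat\pi\in\Pi_{\rm M}$ with*
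$$\mathrm{TCH}_{\boldsymbol\lambda}(\hat\pi)\le(1-\xi)\,m\min_{\pi\in\Pi_{\rm M}}\mathrm{TCH}_{\boldsymbol\lambda}(\pi)+\frac{\xi H}{2m}.$$
*Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time learner does so with probability $2/3$.*

*(c) For some $c>0$ and $m=2$, it is NP-hard to distinguish whether $\max_{\pi\in\Pi_{\rm M}}\min(v_1^\pi,v_2^\pi)$ is at least $\frac12-N^{-c}$ or at most $N^{-c}$.*

**Remark 3.3.** Smoothing changes the target by at most $\mu\log m$, so no fixed $\mu$ avoids (b). Part (c) also rules out constant-factor bicriteria approximation over $\Pi_{\rm M}$ for MDPs with one constraint. Random transitions are essential here. Without them the problem is a multi-objective path problem, which has an approximation scheme for fixed $m$ (Papadimitriou and Yannakakis, 2000).

A long horizon is essential as well.

**Proposition 3.4.** *An $\varepsilon$-cover of $\Pi_{\rm M}$ by members of $\Pi_{\rm M}$ can be computed in time $(Nk)^{O(H^2k)}$.*

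## 4 MORL with Small Memory

We now allow memory in the output, and compete with all of $\Pi_{\rm D}\supseteq\Pi_{\rm M}$.

**Reformulation of the Value Set.** Round each positive transition probability down to an integer power of $\rho=1-\tau/H$. The probability of any history is multiplied by a factor between $\rho^H\ge1-\tau$ and $1$. Hence every normalized value changes by at most $\tau$. The following definitions refer to this *rounded model*.

*Released mass.* For a nonnegative array $\nu=(\nu_h(s))$, let $\Theta(\nu)$ be the set of $\theta\ge0$ satisfying
$$\sum_a\theta_h(s,a)=\nu_h(s)+\sum_{s',a'}\theta_{h-1}(s',a')\,\mathbb P_{h-1}(s|s',a')\qquad\text{for all }h,s,$$
with $\theta_0=0$. These are the occupancy measures obtained when mass $\nu_h(s)$ is released at state $s$ and step $h$. Put $R(\theta)=H^{-1}\sum_{h,s,a}\theta_h(s,a)\mathbf r_h(s,a)$, which lies in $[0,\|\nu\|_1]^m$.

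*Types.* A type is a triple $(h,s,p)$, where $h\in[H]$ and $p\in[\tau,1]$ is a power of $\rho$. It records the step, state and probability of a history. There are at most $H|\mathcal S|(1+Hk\ln k)$ types. The *type graph* has an edge
$$e:\ (h,s,p)\xrightarrow{\,a\,}\big(h+1,\,s',\,p\,\mathbb P_h(s'|s,a)\big)$$
whenever both ends are types. This edge earns $\mathbf c_e=p\,\mathbf r_h(s,a)/H$. It releases the mass $\nu_e$, which equals $p\,\mathbb P_h(s''|s,a)$ at $(h+1,s'')$ for each $s''\ne s'$.

*Skeletons.* A skeleton is a rooted tree with at most $4k$ nodes, called *anchors*. Each anchor has a type $(h,s,p)$ and an action $a$, and the root has type $(1,s_1,1)$. A successor state $s'$ is *heavy* if $h<H$ and $p'=p\,\mathbb P_h(s'|s,a)\ge\tau$. The children of the anchor correspond bijectively to its heavy successors. The type $(h',s',p')$, where $h'=h+1$, and the type $(h'',s'',p'')$ of the corresponding child form a *link*. We require a possibly empty path from the first type to the second, and
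$$p'-p''\le\tau,\qquad p''(h''-h')\le\tau H.\tag{1}$$

*Polytopes.* Anchors and links are the *pieces* of a skeleton. To them we assign the polytopes
$$\mathcal K_{\rm anchor}=\big\{p\,\mathbf r_h(s,a)/H+R(\theta):\ \theta\in\Theta(\nu)\big\},$$
$$\mathcal K_{\rm link}=\Big\{\sum_ef_e\mathbf c_e+R(\theta):\ f\text{ a unit flow between the two types},\ \theta\in\Theta\Big(\sum_ef_e\nu_e\Big)\Big\}.$$
In the first line, $\nu$ is the mass sent to successors that are not heavy, and $\nu=0$ if $h=H$. For a skeleton $\Gamma$, let $\mathcal K(\Gamma)$ be the Minkowski sum over its pieces. It is described by a linear program of size $\mathrm{poly}(N,k)$.

**Theorem 4.1 (Geometry of Deterministic Values).** *In the rounded model, the following hold.*

*(a) For every $\pi\in\Pi_{\rm D}$ there is a skeleton $\Gamma$ with $\mathbf v^\pi\in\mathcal K(\Gamma)$.*

*(b) Given a skeleton $\Gamma$ and a rational $\mathbf y\in\mathcal K(\Gamma)$, one can compute in polynomial time a deterministic policy $\pi$ with $2k+1$ memory states and $\|\mathbf v^\pi-\mathbf y\|_\infty\le8\varepsilon_0$.*

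**Algorithm.** Algorithm 1 collects enough points of these polytopes and converts them to policies. It uses whichever option has the smaller time bound.

> **Algorithm 1: DetCover**
>
> 1. Round the model.
> 2. Collect pairs $(\Gamma,\mathbf y)$ with $\mathbf y\in\mathcal K(\Gamma)$ by one of two options.
>    - **[I]** For every skeleton $\Gamma$ and every average $\bar{\mathbf y}$ of $k$ vectors from $\{\mathbf 0\}\cup\{\mathbf r_h(s,a)\}$, with repetition, take a point of $\mathcal K(\Gamma)$ nearest to $\bar{\mathbf y}$ in $\ell_\infty$.
>    - **[II]** Use the grid of mesh $\zeta=1/(4k^2)$ in $[0,1]^m$. Mark a grid point $\mathbf g$ for a piece if its polytope meets $\mathbf g+[0,\zeta]^m$, and store a point of the intersection. By dynamic programming, find all grid points that are sums of marked points, one for each piece of some skeleton. For each, keep one such skeleton and the sum of the stored points.
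> 3. Apply Theorem 4.1(b) to every pair and return the policies.

**Theoretical Result.**

**Theorem 4.2 (Guarantee for DetCover).** *Algorithm 1 returns an $\varepsilon$-cover of $\Pi_{\rm D}$ consisting of deterministic policies with $2k+1$ memory states. Its running time is*
$$\min\big\{(Nk)^{O(k)},\ k^{O(m)}N^{O(1)}\big\}.$$

For fixed $\varepsilon$, the first bound is $N^{O(\log m)}$. For fixed $m$, the second is polynomial in $N$ and $1/\varepsilon$. Table 1 compares the policy classes.

| Policy class | Fixed $m$ | Arbitrary $m$ |
|---|---|---|
| Stochastic | polynomial (linear programming) | polynomial (linear programming) |
| Deterministic Markov | NP-hard | NP-hard |
| Deterministic with memory | polynomial (also McMahan, 2025) | $N^{O(\log m)}$, essentially tight |

*Table 1: Time needed to minimize $\mathrm{TCH}_{\boldsymbol\lambda}$ within $\varepsilon H\|\boldsymbol\lambda\|_\infty$, for a small constant $\varepsilon$.*

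## 5 Preference-Free MORL with Deterministic Policies

**Algorithm.** Suppose that transitions and mean rewards are unknown, and that observed rewards lie in $[0,1]^m$. We run the exploration stage of Qiu et al. (2024, Algorithm 2, option I) for $T$ episodes. We then apply DetCover to the empirical model with accuracy $\varepsilon/5$. Given a preference, we return the listed policy with the smallest empirical scalarized value.

**Theoretical Result.**

**Theorem 5.1.** *For a suitable $T=\tilde O(H^4|\mathcal S|^2|\mathcal A|/\varepsilon^2)$, with probability at least $1-\delta$ the list is an $\varepsilon$-cover of $\Pi_{\rm D}$ in the true model. On the same event, for all $\boldsymbol\lambda\in\Delta_m$,*
$$\mathrm{TCH}_{\boldsymbol\lambda}(\hat\pi_{\boldsymbol\lambda})\le\min_{\pi\in\Pi_{\rm D}}\mathrm{TCH}_{\boldsymbol\lambda}(\pi)+\varepsilon H\|\boldsymbol\lambda\|_\infty .$$
*The same holds for smooth Tchebycheff scalarization with any $\mu>0$. Every output is deterministic and has $O(\varepsilon^{-2}\log m)$ memory states.*

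This is the order of episodes that Qiu et al. use for stochastic policies at accuracy $\varepsilon H$. We do not claim that it is optimal.

## 6 Lower Bounds on Time and Memory

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$ (Impagliazzo et al., 2001). The next bound applies even when only one preference has to be served.

**Theorem 6.1 (Time).** *Assume ETH and fix $\xi\in(0,1)$. Consider minimizing $\mathrm{TCH}_{\boldsymbol\lambda}$ over $\Pi_{\rm D}$ within $\varepsilon H\|\boldsymbol\lambda\|_\infty$, for $H=2$ and $\boldsymbol\lambda=\mathbf 1/m$. No algorithm does this in time $(Nk)^{O(k^{1-\xi})}$, and none does it in time $k^{O(m^{1-\xi})}N^{O(1)}$.*

*The first statement holds already for a constant $\varepsilon$. For each fixed $\beta\in[0,1]$, it also holds on instances with $\varepsilon^{-2}=k^{\beta+o(1)}$.*

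Thus the exponent must contain the product of $\log m$ and $\varepsilon^{-2}$, and their sum would not suffice.

**Proposition 6.2 (Memory).** *Let $b$ be a power of $4$ and $t\ge1$ an integer. Put $m=(2b)^t$ and $\varepsilon=1/(13\sqrt b)$. There is an MOMDP in which every $\varepsilon$-cover of $\Pi_{\rm D}$ by deterministic policies contains a policy that needs more than $tb/2=\Omega(k/\log(1/\varepsilon))$ memory states.*

## 7 Theoretical Analysis

This section describes the ideas. Complete proofs are in the appendix.

### 7.1 Proof Sketch of Theorem 3.1

A deterministic Markov policy must treat all mass that meets in a state alike. We keep almost all remaining mass on one main route and let tiny amounts leak into lanes, one lane per vertex of $G$. For each edge, the main route must cross the lane of one endpoint, and it recaptures the mass in that lane. The lanes that escape therefore form an independent set. After many repetitions, the escaped mass is almost everything or almost nothing. Escaped mass can be divided finely among the corners, while the main route must commit to one corner.

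The main route could skip edges by using a lane as a shortcut. We prevent this with a small toll on lanes. Escaping mass passes through a lane only once, but the main route would pay in every stage in which it cheats. The toll is much larger than the leak, so cheating gains little.

### 7.2 Proof Sketch of Theorem 4.1

The histories of probability at least $1/k$ form a tree with at most $k$ leaves. This tree is too deep to guess. We cut it at $O(k)$ anchors so that each remaining path can affect the value by only $O(1/k)$, counting both its rewards and the mass it releases. The paths can then be convexified and rounded. Histories that leave the tree are individually unlikely. We pack them into $k+1$ bundles and let each bundle follow its own deterministic Markov policy. The memory stores a position in the tree or the name of a bundle.

### 7.3 Proof Sketch of Theorem 6.1

Each state represents a group of clauses, and its actions are the satisfying assignments of that group. Each objective is a signed sum of disagreements along a matching of groups. Products of Hadamard matrices supply few sign patterns, yet one of them exposes any constant fraction of disagreements.

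## 8 Conclusion

For deterministic Markov policies, no efficient method improves on the worst-case Tchebycheff ratio of linear scalarization, unless P = NP. With a few bits of memory, the whole deterministic front can be approximated from one exploration phase, with nearly optimal time and memory. It remains open how little memory suffices when the benchmark is only $\Pi_{\rm M}$.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- H. Aissi, C. Bazgan, D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European J. Oper. Res.*, 2009.
- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
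- K. Chatterjee, R. Majumdar, T. Henzinger. Markov decision processes with multiple objectives. *STACS*, 2006.
- Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- F. Delgrange, J.-P. Katoen, T. Quatmann, M. Randour. Simple strategies in multi-objective MDPs. *TACAS*, 2020.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 2000.
- E. Feinberg, A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 2019.
- F. Grandoni, R. Ravi, M. Singh, R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 2014.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
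- V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *JCSS*, 2003.
- J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.*, 1999.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- M. Khonji. A fully polynomial time approximation scheme for constrained MDPs under local transitions. *CDC*, 2023.
- P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. *NeurIPS*, 2024.
- J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.
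- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- S. Qiu, D. Zhang, R. Yang, B. Lyu, T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.
- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 1988.
- D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- D. White. Multi-objective infinite-horizon discounted Markov decision processes. *J. Math. Anal. Appl.*, 1982.
- J. Wu, V. Braverman, L. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.
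- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Part 1) Construction.** Let $e_1,\dots,e_q$ be the edges of $G$. Put
$$\eta=n^{-4},\qquad\kappa=n^{-2},\qquad L=\lceil n^{7/2}\rceil .$$
There are absorbing sinks $0,1,\dots,d$ and $L$ stages. Stage $t$ has a start $o_t$, junctions $J_{t,1},\dots,J_{t,q}$, a gate $(t,l,v)$ for each $l\in[q]$ and $v\in e_l$, and an exit $X_t$. Write $J_{t,q+1}=o_{t+1}$, and let $o_{L+1}$ be sink $0$. The *lane* of a vertex $v$ consists of its gates in increasing order of $l$, followed by $X_t$.

The transitions are as follows. Actions are duplicated where necessary to obtain a common action set.

- From $o_t$, the process moves to the first state of each lane with probability $\eta$, and to $J_{t,1}$ with probability $1-n\eta$.
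- At $J_{t,l}$ with $l\le q$, the policy chooses $v\in e_l$ and moves to the gate $(t,l,v)$.
- At $(t,l,v)$, the action *return* moves to $J_{t,l+1}$. The action *advance* moves to sink $0$ with probability $\kappa$, which we call a *drop*, and otherwise to the next state of the lane of $v$.
- At $X_t$, the policy chooses $j\in[d]$ and moves to sink $j$.

With $c_t=(t-1)(2q+2)$, schedule $o_t$ at step $c_t+1$, $J_{t,l}$ at step $c_t+2l$, the gates $(t,l,v)$ at step $c_t+2l+1$, and $X_t$ at step $c_t+2q+2$. A state makes the above transition at its scheduled step, and stays put at all other steps. Every listed transition leads to a sink or to a state scheduled later. Hence a policy in $\Pi_{\rm M}$ amounts to one action per state, and the process is in a sink after $H_0=L(2q+2)$ steps.

Let $H=nH_0$. Sink $j\in[d]$ pays $\mathbf u_j$ at each step after $H_0$, and all other rewards are zero. The model has polynomial size. If $p_j$ is the probability of ending in sink $j$, then
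$$\mathbf v^\pi=(1-1/n)\sum_{j=1}^dp_j\mathbf u_j.\tag{2}$$
A lane has fewer than $n$ gates. So the policy that always advances and always chooses sink $j$ has $p_j\ge1-n\kappa=1-1/n$. Its value is within $2/n$ of $\mathbf u_j$.

**Part 2) Proof of (a).** Let $I$ be a maximum independent set. It contains every isolated vertex. At each junction choose an endpoint outside $I$. Advance at the gates of vertices in $I$, and return at all other gates.

From $o_t$, the process enters a lane of $I$ with probability $\eta|I|$, and otherwise reaches $o_{t+1}$. After entering such a lane it reaches $X_t$ with probability at least $1-1/n$. Let $x_t$ be the probability of visiting $X_t$. Since $L\eta|I|\ge n^{1/4}$,
$$x_t\le n^{-3},\qquad\sum_tx_t\ge1-\frac1n-e^{-n^{1/4}}\ge1-\frac2n.$$

Given $\mathbf w\in\Delta_d$, lay intervals of lengths $x_1,\dots,x_L$ consecutively from $0$. At $X_t$ choose the sink $j$ for which the left endpoint of the $t$-th interval lies in $[\sum_{i<j}w_i,\sum_{i\le j}w_i)$. Then $p_j\le w_j+n^{-3}$, and
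$$\sum_{j=1}^d|p_j-w_j|=2\sum_{j=1}^d(p_j-w_j)_++1-\sum_{j=1}^dp_j\le\frac{2d}{n^3}+\frac2n\le\frac3n.$$
By (2), $\|\mathbf v^\pi-\sum_jw_j\mathbf u_j\|_\infty\le4/n\le\delta_n$.

**Part 3) Proof of (b).** Fix $\pi\in\Pi_{\rm M}$. The *main route* of stage $t$ is the path that $\pi$ follows from $J_{t,1}$ when no drop occurs, until it reaches $o_{t+1}$ or $X_t$. Let $t^*$ be the first stage whose main route reaches its exit, and let $j^*$ be the sink chosen there. If there is none, put $t^*=L+1$ and $j^*=1$.

We bound the probability of ending outside $\{0,j^*\}$ by three contributions.

*Stages $t<t^*$ whose main route never advances.* Such a route visits every junction of the stage. A trajectory that reaches any of these junctions therefore continues to $o_{t+1}$. It follows that $X_t$ is reached only by moving from $o_t$ into a lane all of whose gates advance. For each edge, the main route returns at the gate of one endpoint, so the vertices with such lanes form an independent set. The exits of these stages have total probability at most
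$$L\eta\,\alpha(G)\le2n^{-1/4}.$$

*Stages $t<t^*$ whose main route advances at least once.* Condition on reaching $o_t$. The main route avoids $X_t$, so $X_t$ is visited with probability at most $n\eta$. A drop occurs in this stage with probability at least $(1-n\eta)\kappa\ge\kappa/2$. Hence
$$\Pr(\text{visit }X_t)\le\frac{2n\eta}{\kappa}\Pr(\text{drop in stage }t)=\frac2n\Pr(\text{drop in stage }t).$$
A trajectory is dropped at most once, so these exits have total probability at most $2/n$.

*Stages from $t^*$ on.* If $t^*\le L$, a trajectory that moves from $o_{t^*}$ to $J_{t^*,1}$ ends in sink $0$ or $j^*$. The other moves from $o_{t^*}$ have total probability $n^{-3}$.

Altogether, $\sum_{j\notin\{0,j^*\}}p_j\le2n^{-1/4}+2/n+n^{-3}\le\delta_n$. By (2), $\mathbf v^\pi\le\mathbf u_{j^*}+\delta_n\mathbf 1$. ∎

### A.2 Proof of Theorem 3.2

(a) The numbers $\ell_i(\pi)=\lambda_i(V_i^*+\iota-V_i^\pi)$ are nonnegative, and $\hat\pi$ minimizes their sum. For every $\pi\in\Pi_{\rm M}$,
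$$\max_i\ell_i(\hat\pi)\le\sum_i\ell_i(\hat\pi)\le\sum_i\ell_i(\pi)\le m\max_i\ell_i(\pi).$$

(b) Apply Theorem 3.1 with $d=m$ and $\mathbf u_j=\mathbf 1-\mathbf e_j$. Then $1-2/n\le V_i^*/H\le1$ and $\iota/H\le1/n$.

In case (a) of that theorem, some policy is within $\delta_n$ of $(1-1/m)\mathbf 1$. The optimum is therefore at most $\frac Hm(\frac1m+2\delta_n)$, and the assumed output satisfies
$$\mathrm{TCH}_{\boldsymbol\lambda}(\hat\pi)\le\frac Hm\Big(1-\frac\xi2+2m\delta_n\Big).$$
In case (b), every policy has a coordinate with $v_j^\pi\le\delta_n$, so $\mathrm{TCH}_{\boldsymbol\lambda}(\pi)\ge\frac Hm(1-2\delta_n)$. For large $n$ these ranges are disjoint. Evaluating $\hat\pi$ exactly therefore decides the NP-hard problem of Lemma E.3.

For a learner, we simulate the known model and evaluate the output in the same way. This gives a randomized polynomial-time test that never accepts in case (b).

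(c) Use $\mathbf u_1=\mathbf e_1$ and $\mathbf u_2=\mathbf e_2$. The max-min value is at least $\frac12-\delta_n$ in one case and at most $\delta_n$ in the other. Since $N\le n^{O(1)}$, we have $\delta_n\le N^{-c}$ for some $c>0$. ∎

### A.3 Proof of Proposition 3.4

We use the unrounded model, with unit mass released at $(1,s_1)$. Fix $\pi\in\Pi_{\rm M}$. At most $H^2k$ pairs $(h,s)$ are visited with probability above $1/(Hk)$. Guess these pairs and their actions. Also guess an average $\bar{\mathbf y}$ within $\varepsilon_0$ of $\mathbf v^\pi$, as in Lemma E.1(b). There are $(Nk)^{O(H^2k)}$ guesses.

Consider the occupancy measures that use only the guessed actions at the guessed pairs and have $\theta_h(s):=\sum_a\theta_h(s,a)\le1/(Hk)$ elsewhere. By linear programming, find one whose value is nearest to $\bar{\mathbf y}$. That value is within $2\varepsilon_0$ of $\mathbf v^\pi$. Let $\sigma$ be its Markov policy.

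Fix the actions at the remaining pairs one at a time, in decreasing order of $h$. When $(h,s)$ is treated, earlier steps still use $\sigma$, so its probability is still $\theta_h(s)$. Choosing $a$ changes the normalized value by
$$\theta_h(s)\big(\mathbf Q_h(s,a)-\mathbb E_{a'\sim\sigma_h(s)}\mathbf Q_h(s,a')\big)/H,$$
where $\mathbf Q_h$ is the action value under the later actions already fixed. Apply Lemma E.1(a) with $C=1/k$, which bounds $\sum\theta_h(s)^2$ over these pairs. The result is a policy in $\Pi_{\rm M}$ within $3\varepsilon_0\le\varepsilon$ of $\mathbf v^\pi$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Part 1) Proof of (a).** Let $p(x)$ be the probability of a history $x$ under $\pi$. Let $\mathcal T$ be the tree of histories up to step $H$ with $p(x)\ge\tau$. Every node of $\mathcal T$ has a type. The leaves are disjoint events, so there are at most $k$ leaves and at most $k-1$ nodes with several children. Declare these nodes and the root to be anchors.

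Give each node the weight
$$w(x)=\frac{p(x)}H+\Big(p(x)-\sum_{x'\text{ a child of }x\text{ in }\mathcal T}p(x')\Big)\ge0 .$$
The first terms sum to at most $1$, and the second terms telescope to $1$.

The nodes that are not anchors form disjoint paths. Walk down each path while adding weights. Whenever the sum including the current node exceeds $\tau$, make that node an anchor and reset the sum to zero. This creates at most $2k$ further anchors, so there are at most $4k$ in total.

Label each anchor by its type and its action under $\pi$. Its children in $\mathcal T$ are exactly its heavy successors. From such a child, of type $(h',s',p')$, a path of $h''-h'$ non-anchor nodes leads to the next anchor, of type $(h'',s'',p'')$. The total weight of these nodes is at most $\tau$, and at least
$$p''(h''-h')/H+(p'-p'').$$
Hence (1) holds, and the anchors form a skeleton $\Gamma$.

Assign each node of $\mathcal T$ to its piece, and each history outside $\mathcal T$ to the piece containing its last ancestor in $\mathcal T$. For a link, take $f$ to be the indicator of its path. The histories outside $\mathcal T$ assigned to a piece have an occupancy measure in $\Theta(\nu)$, where $\nu$ is the mass that piece releases (Lemma E.2). So the normalized reward assigned to each piece lies in its polytope. Summing gives $\mathbf v^\pi\in\mathcal K(\Gamma)$.

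**Part 2) Proof of (b).** By linear programming, write $\mathbf y$ as a sum over pieces, with their variables $f$ and $\theta$. For each piece, let $\sigma$ be a stochastic Markov policy that generates $\theta$ from the released mass. We use the notation $\theta^\sigma(\nu)$ of Lemma E.2.

*Choosing paths.* The type graph is acyclic, so the flow of a link decomposes into a distribution over polynomially many paths $W$. Put
$$X=\sum_{e\in W}\mathbf c_e+R\Big(\theta^\sigma\Big(\sum_{e\in W}\nu_e\Big)\Big).$$
By linearity, $\mathbb EX$ is the link's summand of $\mathbf y$.

By (1) and $p''\ge\tau$, we have $p'\le2p''$. Each coordinate of the first sum is therefore at most $p'(h''-h')/H\le2\tau$. The total mass released along $W$ is at most $p'-p''\le\tau$. Thus $X\in[0,3\tau]^m$. Lemma E.1(a), with $C=4k(3\tau)^2=36/k$, selects one path per link and changes the total by at most $6\varepsilon_0$.

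The anchors and the chosen paths form a tree $\mathcal T'$ of histories with one prescribed action at each node. The probability of each node is the last entry of its type, so it is at least $\tau$. Hence $\mathcal T'$ has at most $k$ nodes at each step.

*Bundling the departures.* A *departure* is a history of positive probability that lies outside $\mathcal T'$ and extends a node of $\mathcal T'$ by one step under the prescribed action. Departures are disjoint events. Each has probability at most $\tau$: at an anchor because it is not heavy, and on a link by (1).

Add departures to a bundle until its mass reaches $\tau$, and then start a new bundle. This gives at most $k+1$ bundles, each of mass at most $2\tau$.

For a bundle $B$, let $\nu_B$ be the mass released by its departures. Let $\theta_B$ be the sum of their occupancy measures, each under the policy $\sigma$ of its own piece. Then $\theta_B\in\Theta(\nu_B)$. The current total equals the normalized reward earned on $\mathcal T'$ plus $\sum_BR(\theta_B)$.

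By Lemma E.2, each $\theta_B$ is a computable mixture of occupancy measures of deterministic Markov policies started from $\nu_B$. Their rewards lie in $[0,\|\nu_B\|_1]^m$, and $\sum_B\|\nu_B\|_1^2\le2\tau$. Lemma E.1(a) selects one such policy $\sigma_B$ for each bundle and changes the total by at most $\sqrt2\,\varepsilon_0$.

*The policy.* Play the prescribed action while the history is in $\mathcal T'$. After a departure in bundle $B$, follow $\sigma_B$. The value of this deterministic policy is exactly the final total, which is within $8\varepsilon_0$ of $\mathbf y$.

Inside $\mathcal T'$, the memory holds the index of the current node among the at most $k$ nodes at that step. Together with the next state, this determines the next node or the bundle. After a departure, the memory holds the bundle. So $2k+1$ memory states suffice. ∎

### B.2 Proof of Theorem 4.2

Fix $\pi\in\Pi_{\rm D}$. In the rounded model, take $\Gamma$ with $\mathbf v^\pi\in\mathcal K(\Gamma)$. We show that either option collects a point within $2\varepsilon_0$ of $\mathbf v^\pi$.

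**Option [I].** By Lemma E.1(b), some enumerated $\bar{\mathbf y}$ is within $\varepsilon_0$ of $\mathbf v^\pi$. The point of $\mathcal K(\Gamma)$ nearest to $\bar{\mathbf y}$ is then within $2\varepsilon_0$ of $\mathbf v^\pi$.

A skeleton is specified by a parent, a successor state, a type and an action for each of at most $4k$ anchors. There are therefore $(Nk)^{O(k)}$ skeletons and at most $(N+1)^k$ averages. Each pair takes polynomial time.

**Option [II].** The grid has $(4k^2+1)^m=k^{O(m)}$ points. There are polynomially many possible pieces, and each marking test is a linear program.

For each type and each $j\le4k$, consider the trees with $j$ anchors and that root type which otherwise obey the skeleton rules. We tabulate the grid points that are sums of marked points over the pieces of such a tree. The tables are filled in decreasing order of $h$. For each root action, start with the marked points of the root anchor and treat its heavy successors one at a time. For each successor, try every admissible child type, adding a marked point of the link and an entry of the child's table. Keep one witness for each pair of anchor count and sum, and discard sums outside $[0,1]^m$. This takes time $k^{O(m)}N^{O(1)}$.

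Round each piece's summand of $\mathbf v^\pi$ down to the grid. The rounded summands are marked and nonnegative, and their sum $\mathbf g$ is at most $\mathbf v^\pi\le\mathbf 1$. So $\mathbf g$ is tabulated. Every skeleton has fewer than $8k$ pieces. Thus both $\mathbf v^\pi$ and the point kept for $\mathbf g$ lie in $\mathbf g+[0,8k\zeta]^m$, and $8k\zeta=2\tau\le2\varepsilon_0$.

In both cases Theorem 4.1(b) adds an error of at most $8\varepsilon_0$. Returning to the original model changes each of the two values by at most $\tau$. The total error is at most $12\varepsilon_0\le\varepsilon$. ∎

## C Proof for Section 5

### C.1 Proof of Theorem 5.1

Work on the event of Lemma E.5, and let hats denote the empirical model. For $\pi\in\Pi_{\rm D}$ and a history $x_h$, let $F_{i,x_h}(s')\in[0,H]$ be the empirical value of continuing with $\pi$ after the history $(x_h,\pi(x_h),s')$. Telescoping the empirical Bellman equation along a true trajectory gives
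$$\hat V_i^\pi-V_i^\pi=\mathbb E_\pi\sum_h\Big[\hat r_{i,h}-r_{i,h}+(\hat{\mathbb P}_h-\mathbb P_h)F_{i,x_h}\Big](s_h,a_h).$$
Hence $|\hat V_i^\pi-V_i^\pi|\le\mathbb E_\pi\sum_h(\Phi_h+\Psi_{i,h})(s_h,a_h)$. The right side is an expected additive reward, so it is maximized by a Markov policy. By Lemma E.5, it is at most $\varepsilon H/5$ for the stated $T$.

An $\varepsilon/5$-cover in the empirical model is therefore a $3\varepsilon/5$-cover in the true model. Also $|\hat V_i^*-V_i^*|\le\varepsilon H/5$.

Both the maximum and its smooth version are $1$-Lipschitz in $\ell_\infty$. So the empirical and true scalarized values of any policy differ by at most $\frac25\varepsilon H\|\boldsymbol\lambda\|_\infty$. The selected policy is empirically optimal over $\Pi_{\rm D}$ within $\frac15\varepsilon H\|\boldsymbol\lambda\|_\infty$. Adding this error to the estimation errors for $\hat\pi_{\boldsymbol\lambda}$ and for a true optimizer proves the claim. ∎

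## D Proofs for Section 6

### D.1 Lemma for Theorem 6.1 and Proposition 6.2

Let $b$ be a power of $4$ and $g=tb$. Let $\Sigma\subseteq\{\pm1\}^g$ consist of all concatenations of $t$ signed rows of a $b\times b$ Hadamard matrix. Then $|\Sigma|=(2b)^t$.

**Lemma D.1.** *If $z\in\mathbb R^g$ has at least $\ell$ entries of absolute value at least $1$, then some $\chi\in\Sigma$ satisfies $\langle\chi,z\rangle\le-\ell/\sqrt b$.*

*Proof.* Suppose that block $j$ of $z$ has $\ell_j\le b$ such entries. The mean square of its inner products with the Hadamard rows equals its squared Euclidean norm, which is at least $\ell_j$. Some signed row therefore has inner product at most $-\sqrt{\ell_j}\le-\ell_j/\sqrt b$. Concatenate these rows. ∎

### D.2 Proof of Theorem 6.1

Take a formula from Lemma E.4 with $n$ clauses, occurrence bound $D$ and gap $\gamma$. Choose any power of four $b\le n$, and put $t=\lfloor\sqrt{n/b}\rfloor$ and $g=tb$. Then
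$$\sqrt n/2\le g\le n,\qquad n/4\le tg\le n .$$

**Part 1) Construction.** Divide the clauses into $g$ groups of size at most $2n/g$. A *local assignment* of a group assigns values in $\{0,1\}$ to its variables and satisfies all its clauses. We may assume that every group has one, since otherwise the formula is unsatisfiable.

Form a multigraph on the groups, with one arbitrarily oriented edge for each variable and each pair of groups containing it. Its maximum degree is at most $6Dn/g$. Greedy edge coloring partitions the edges into at most $12Dn/g$ matchings. We keep at least one matching, possibly empty. Number the edges within each matching by distinct elements of $[g]$.

The objectives are the pairs $(M,\chi)$ of a matching and a vector $\chi\in\Sigma$. Step 1 has no reward, and one initial action moves to a uniformly random group. At step 2, the actions of a group are its local assignments.

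Suppose the group is an endpoint of an edge $e\in M$ and gives the variable of $e$ the value $x$. Its reward for $(M,\chi)$ is $(1+\chi_ex)/2$ if it is the tail of $e$, and $(1-\chi_ex)/2$ if it is the head. A group not covered by $M$ has reward $1/2$.

For each objective $i$, add another initial action that leads to a state paying $\mathbf e_i$. These actions make $V_i^*=1$ for all $i$, and they have $\min_iV_i^\pi=0$. For $\boldsymbol\lambda=\mathbf 1/m$, we get
$$\mathrm{TCH}_{\boldsymbol\lambda}(\pi)=\big(1+\iota-\min_iV_i^\pi\big)/m.$$

**Part 2) The gap.** A deterministic policy that moves to the groups selects one local assignment per group. Let $z_e\in\{0,\pm1\}$ be the tail's value minus the head's value on edge $e$. Let $z^M\in\mathbb R^g$ collect these numbers over $M$, padded with zeros. Then
$$V^\pi_{(M,\chi)}=\frac12+\frac{\langle\chi,z^M\rangle}{2g}.$$
If the formula is satisfiable, some policy has $z=0$, and all its values equal $1/2$.

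Otherwise, give each variable the value it has in one of its groups. This assignment violates at least $\gamma n$ clauses. Each violated clause contains a variable on which two groups disagree, so at least $\gamma n/D$ edges have $z_e\ne0$. Some matching contains at least $\gamma'g$ of them, where $\gamma'=\gamma/(12D^2)$. By Lemma D.1, every deterministic policy then has
$$\min_iV_i^\pi\le\frac12-\frac{\gamma'}{2\sqrt b}.$$
Take $\varepsilon=\gamma'/(5\sqrt b)$. Since $H=2$, a solution within $\varepsilon H/m$ of the Tchebycheff optimum decides satisfiability.

**Part 3) Running times.** We have $(2b)^t\le m\le48Dt(2b)^t$, and each group has at most $2^{24t}$ actions. Therefore $\log N=O(t\log n)$ and $\Omega(g)\le k\le O(g\log n)$. The construction takes time $2^{\tilde O(\sqrt n)}$.

An algorithm with running time $(Nk)^{O(k^{1-\xi})}$ would decide the formula in time
$$\exp\big(\tilde O(tg^{1-\xi})\big)\le\exp\big(\tilde O(n^{1-\xi/2})\big).$$
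By Lemma E.4, this contradicts ETH. The choice $b=1$ gives a constant $\varepsilon$. The choice $b=\Theta(n^{\beta/(2-\beta)})$ gives $g=\Theta(n^{1/(2-\beta)})$, and hence $\varepsilon^{-2}=k^{\beta+o(1)}$.

Finally, choose $b\in(n/4,n]$. Then $t=1$, $m=O(n)$, and $N$ and $k$ are polynomial in $n$. A running time of $k^{O(m^{1-\xi})}N^{O(1)}$ would be $\exp(\tilde O(n^{1-\xi}))$, which again contradicts ETH. ∎

### D.3 Proof of Proposition 6.2

Let $H=3$ and $g=tb$. The first transition is uniform over $g$ states, and the second leads from each of them to one common state. At that state, action $j\in[g]$ pays $(1+\chi_j)/2$ to the objective $\chi\in\Sigma$. There are no other rewards.

A deterministic policy that remembers the second state can make the last action uniform. Under a deterministic policy with at most $g/2$ memory states, the last action has a distribution $\mathbf p$ with support of size at most $g/2$. Then $z=g\mathbf p-\mathbf 1$ has at least $g/2$ entries equal to $-1$.

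The two policies differ on objective $\chi$ by $\langle\chi,z\rangle/(2g)$. By Lemma D.1, the second is worse by at least $1/(4\sqrt b)>\varepsilon H$ on some objective. Finally, $k=\Theta(bt\log(2b))$, which gives the stated order. ∎

## E Other Supporting Lemmas

The first lemma is Hoeffding's inequality, derandomized in the manner of Raghavan (1988).

**Lemma E.1.** *(a) Let $X_j\in[0,c_j]^m$, $j=1,\dots,J$, be random vectors with explicitly given finite distributions, where $\sum_jc_j^2\le C$. One can successively choose $x_j$ in the support of $X_j$, in polynomial time, so that*
$$\Big\|\sum_j(x_j-\mathbb EX_j)\Big\|_\infty\le\sqrt{C\ln(2m)}.$$
*The distribution of $X_j$ may depend on the earlier choices.*

*(b) Every normalized value $\mathbf v^\pi$ is within $\varepsilon_0$ of an average of $k$ vectors from $\{\mathbf 0\}\cup\{\mathbf r_h(s,a)\}$.*

*Proof.* (a) Put $\omega=\sqrt{8\ln(2m)/C}$ and $U(z)=\sum_i(e^{\omega z_i}+e^{-\omega z_i})$. Hoeffding's lemma gives
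$$\mathbb E\,U(z+X_j-\mathbb EX_j)\le e^{\omega^2c_j^2/8}\,U(z).$$
Choose each $x_j$ to minimize $U$ at the accumulated error. The final error $z$ satisfies $U(z)\le2m\,e^{\omega^2C/8}=(2m)^2$.

If $U$ is evaluated only to relative precision $1/(10J)$, the bound grows by a factor less than $2$, so $U(z)\le(2m)^{5/2}$. Hence $\|z\|_\infty\le\frac52\ln(2m)/\omega\le\sqrt{C\ln(2m)}$.

(b) The vector $\mathbf v^\pi$ is the mean of a distribution on the listed vectors. Apply (a) to $k$ copies of that distribution, each scaled by $1/k$. ∎

The remaining lemmas are known results.

**Lemma E.2 (Altman, 1999; Grötschel et al., 1988).** *The occupancy measure of released mass $\nu$ under any policy lies in $\Theta(\nu)$. For a fixed stochastic Markov policy $\sigma$, the occupancy measure $\theta^\sigma(\nu)$ is linear in $\nu$. Every $\theta\in\Theta(\nu)$ equals $\theta^\sigma(\nu)$ for $\sigma_h(a|s)\propto\theta_h(s,a)$, with arbitrary actions where the mass is zero. The vertices of $\Theta(\nu)$ come from deterministic Markov policies, and a rational point of $\Theta(\nu)$ can be written as a convex combination of vertices in polynomial time.*

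**Lemma E.3 (Håstad, 1999; Zuckerman, 2007).** *For every $\xi\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n^{1-\xi}$ from those with $\alpha(G)\le n^\xi$.*

**Lemma E.4 (Dinur, 2007; Papadimitriou and Yannakakis, 1991).** *There are constants $D$ and $\gamma>0$, and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with $n\le n_0(\log n_0)^{O(1)}$ clauses in which each variable occurs at most $D$ times. Satisfiable formulas map to satisfiable formulas. For an unsatisfiable input, every assignment violates at least $\gamma n$ output clauses.*

**Lemma E.5 (Qiu et al., 2024, Appendix D).** *After $T$ episodes of their exploration stage with option I, the empirical model $(\hat{\mathbb P},\hat{\mathbf r})$ and the bonuses $\Phi_h,\Psi_{i,h}$ satisfy the following with probability at least $1-\delta$. For all $h,s,a,i$ and all $F:\mathcal S\to[0,H]$,*
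$$|(\hat{\mathbb P}_h-\mathbb P_h)F(s,a)|\le\Phi_h(s,a),\qquad|\hat r_{i,h}(s,a)-r_{i,h}(s,a)|\le\Psi_{i,h}(s,a).$$
*For every $i$ and every Markov policy $\pi$,*
$$\mathbb E_\pi\sum_h(\Phi_h+\Psi_{i,h})(s_h,a_h)=O\Big(\sqrt{H^6|\mathcal S|^2|\mathcal A|\log(m|\mathcal S||\mathcal A|HT/\delta)/T}\Big).$$
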